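# Contracting the Variational Hölder Bound at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Hölder (VH) bound of Bouchard and Lakshminarayanan is a tractable upper bound $\bar I$ on the integral $I^*$ of a Gaussian potential times a product of low-dimensional factors. We construct an explicit upper bound $B$, computed from integrals of the same kind, such that
$$1\le B/I^*\le(\bar I/I^*)^{1-1/\kappa}.$$
Here $\kappa$ is the condition number of the Gaussian term of the VH bound. The result holds in every dimension, for all values of the variational parameters, and for arbitrary nonnegative factors. A companion lower bound determines $\log(\bar I/I^*)$ within a factor $\kappa$. The exponent is optimal for every $\kappa>1$: unless P = NP, no polynomial-time upper bound has a smaller one for factors of bounded dimension, even when the VH bound has been globally minimized.

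## 1 Introduction

Model comparison and parameter learning in Bayesian statistics require normalizing constants that can rarely be computed exactly. Variational Bayes bounds them from below. Upper bounds are harder to obtain, and for either kind of bound the size of the error is usually unknown.

Hölder's inequality is a standard source of upper bounds. Minka (2005) related it to message passing, and Liu and Ihler (2011) used it for discrete graphical models. Bouchard and Lakshminarayanan (2015) formulated the VH bound
$$I^*:=\int\gamma_1\gamma_2\ \le\ \bar I:=\|\gamma_1\Psi\|_{\alpha_1}\,\|\gamma_2/\Psi\|_{\alpha_2},\qquad \frac1{\alpha_1}+\frac1{\alpha_2}=1,\tag{1}$$
which is minimized over the exponents and a positive pivot function $\Psi$. They make it tractable by taking $\gamma_1$ to be a product of site factors and $\gamma_2$, $\Psi$ to be Gaussian. This covers truncated Gaussians, generalized linear models and regression with sparse priors. They also show that a small gap in (1) gives a good approximation of the posterior. However, (1) does not reveal whether its gap is small, and $\bar I/I^*$ can be exponentially large in the dimension.

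Several refinements of Hölder's inequality are known. Aldaz (2008) and Carlen, Frank and Lieb (2014) add remainder terms, Leng and Lu (2026) find the best constant for an $L_1$ remainder, and Hung (2026) gives an exact formula for the gap. These remainders are themselves high-dimensional integrals. Botev (2017) gives a tractable upper bound designed for truncated Gaussians.

The closest work is that of Chen, Dafnis and Paouris (2015). They bound Gaussian expectations of products from above, by a form of the inequality of Brascamp and Lieb (1976), and also from below; see also Barthe and Wolff (2014). They observe that these bounds are strictly better than Hölder's, but this does not say how much of the error is removed.

In this work we remove a guaranteed fraction of the error and show that the fraction is best possible.

- Theorem 1 removes at least a fraction $1/\kappa$ of $\log(\bar I/I^*)$ and certifies this quantity within a factor $\kappa$. The factors need not be log-concave, smooth or bounded.
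- Propositions 1 and 2 give guarantees for the approximate posterior and a convex formulation.
- Theorem 2 shows that removing any larger fraction is NP-hard. For univariate factors, the fraction $1/\kappa$ is optimal up to a factor $2.76$.
- Theorem 3 gives the same contraction for the many-factor VH bound.

For univariate factors, the validity of our two bounds is an instance of the Chen–Dafnis–Paouris inequalities. The new step is a choice of reference Gaussian and exponents that makes both bounds comparable with (1). Multivariate factors require, in addition, a different exponent in each direction.

## 2 Contracted Variational Hölder bound

**Notations.** Write $t=(t_1,\dots,t_n)$ with sites $t_i\in\mathbb R^{d_i}$. The blocks of a matrix always refer to this partition, and $\operatorname{bd}(M)$ is the block-diagonal part of $M$. Let
$$\gamma_1(t)=\prod_i f_i(t_i),\qquad \gamma_2(t)=e^{-\frac12t^TAt+b^Tt},\qquad \Psi(t)=\prod_i\Psi_i(t_i)=e^{-\frac12t^T\tau_1t+\tau_2^Tt},$$
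where the $f_i\ge0$ are measurable, $A$ is symmetric, and $\tau_1$ is symmetric and block diagonal. Bouchard and Lakshminarayanan treat $d_i=1$. We assume $0<I^*<\infty$ and put $p^*=\gamma_1\gamma_2/I^*$. Relative entropy is denoted by $\mathrm{KL}$ and differential entropy by $\mathcal H$.

Fix $\alpha_1\in(1,\infty)$ and a pivot with $\bar I<\infty$. The *gap* is $\Delta=\log(\bar I/I^*)$. Finiteness of $\bar I$ forces $S:=A-\tau_1\succ0$. Choose a block-diagonal $D\succ0$ and $\kappa\ge1$ with
$$D\preceq S\preceq\kappa D.$$
One may take $\kappa=\lambda_{\max}(S)/\lambda_{\min}(S)$. The least possible $\kappa$ is the value of a semidefinite program.

The VH bound comes with two probability densities, $p_1=\prod_i\nu_i(t_i)\propto(\gamma_1\Psi)^{\alpha_1}$ and $p_2\propto(\gamma_2/\Psi)^{\alpha_2}$. Put $\theta_i=1/\alpha_1$, $G=p_2^{1/\alpha_2}$ and $\mu=S^{-1}(b-\tau_2)$. Then
$$\gamma_1\gamma_2=\bar I\,G\prod_i\nu_i^{\theta_i},\qquad G(t)\propto e^{-\frac12(t-\mu)^TS(t-\mu)},\tag{2}$$
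and Hölder's inequality gives
$$\int G\prod_i\tilde\nu_i(t_i)^{\theta_i}\,dt\le1\quad\text{for all probability densities }\tilde\nu_i.\tag{3}$$
The construction below uses only (2) and (3), and it allows unequal $\theta_i\in(0,1)$. Let $\Theta$ be the diagonal matrix with blocks $\theta_i\mathrm{Id}$.

**A reference Gaussian.** By Lemma 1 in the appendix, there is a block-diagonal $W\succ0$ such that
$$K:=(S+\Theta W)^{-1}\quad\text{satisfies}\quad K_{ii}=W_i^{-1}\ \text{ for all } i.\tag{4}$$
Thus $q=\mathcal N(\mu,K)$ has marginals $\varphi_i=\mathcal N(\mu_i,W_i^{-1})$, and
$$G\prod_i\varphi_i^{\theta_i}=e^{-\Delta_0}q\tag{5}$$
for a constant $\Delta_0$, which is nonnegative by (3). For the bound (1), with $\theta=1/\alpha_1$,
$$2\Delta_0=\log|S+\theta W|-\theta\log|W|-(1-\theta)\log|\alpha_2S|.$$

Change coordinates by $t_i=\mu_i+R_iz_i$, where
$$R_i^TW_iR_i=\mathrm{Id},\qquad R_i^TD_iR_i=\operatorname{diag}(\delta_{i1},\dots,\delta_{id_i}),\qquad \delta_{i1}\ge\dots\ge\delta_{id_i}>0.$$
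In these coordinates $\varphi_i$ is a product of standard normal densities $\phi$.

**Upper and lower bounds to the partition function.** Let $g_i=\nu_i/\varphi_i$, viewed as a function of $z_i$. For $s>0$, set $c_{ij}=c_{ij}(s)=\theta_i+s\delta_{ij}$. Starting from $h_{i,d_i}=g_i^{\theta_i}$, integrate out one coordinate at a time:
$$h_{i,j-1}(z_{i1},\dots,z_{i,j-1})=\Big(\int h_{ij}^{1/c_{ij}}\,\phi(z_{ij})\,dz_{ij}\Big)^{c_{ij}}.\tag{6}$$
These are continuous versions of the power sums of Liu and Ihler (2011). Define
$$F(s)=-\sum_i\log h_{i0},\qquad B(s)=\bar I\,e^{-\Delta_0-F(s)}.$$

**Theorem 1.** *Let $\Delta_-=\log(\bar I/B(1))$ and $\Delta_+=\log(\bar I/B(\kappa))$. Then*
$$0\le\Delta_-\le\Delta\le\Delta_+\le\kappa\Delta_-.$$
*In particular, $B(\kappa)\le I^*\le B(1)\le\bar I$ and*
$$\frac{B(1)}{I^*}\le\Big(\frac{\bar I}{I^*}\Big)^{1-1/\kappa}.\tag{7}$$

*Proof.* By (2) and (5), $\Delta=\Delta_0+\Gamma$, where $\Gamma=-\log\mathbb E_q\prod_ig_i^{\theta_i}$. Lemma 4 gives $F(1)\le\Gamma\le F(\kappa)$.

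By Lemma 2, $F(s)=\min_r\{a(r)+s\,e(r)\}$ for two nonnegative functionals $a$ and $e$ that do not depend on $s$. Hence $F(1)\ge0$. Inserting the minimizer for $s=1$ into the problem for $s=\kappa$ gives $F(\kappa)\le\kappa F(1)$. Since $\Delta_0\ge0$, we get $\Delta_+\le\kappa\Delta_-$. Finally, $\log(B(1)/I^*)=\Delta-\Delta_-\le(1-1/\kappa)\Delta$. $\square$

So $B(1)<\bar I$ whenever the VH bound is not exact, and $B(1)=I^*$ when $\kappa=1$. If $\kappa$ is bounded and the gap grows linearly in $n$, the improvement is exponential in $n$.

## 3 Theoretical Guarantees

Let $\varepsilon=1-I^*/\bar I$. The appendix of Bouchard and Lakshminarayanan (2015) shows that $p_1$ or $p_2$ is within $L_1$ distance $\sqrt{2\varepsilon}+\varepsilon$ of $p^*$. This depends on the unknown $\varepsilon$ and is vacuous for large gaps.

The recursion (6) supplies new approximations. Define the site densities
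$$r_i^s(z_i)=\prod_j\big(h_{ij}/h_{i,j-1}\big)^{1/c_{ij}}\phi(z_{ij}),$$
taken to be zero where some $h_{ij}$ vanishes. Let $T_i$ be the increasing triangular (Knothe–Rosenblatt) map from $\varphi_i$ to $r_i^\kappa$. Let $\hat p$ be the law of $(T_i(Z_i))_i$ for $Z\sim q$. For univariate sites, $\hat p$ is a Gaussian copula model.

**Proposition 1.** *Let $p_i^*$ be the site marginals of $p^*$, and let $\bar\varepsilon=1-B(\kappa)/\bar I$. Then*
$$\sum_i\mathrm{KL}(p_i^*\|r_i^1)\le\frac{\kappa-1}{1+(\kappa-1)/\alpha_1}\,\Delta,\tag{8}$$
$$\mathrm{KL}(\hat p\|p^*)\le\Delta_+-\Delta_-\le(\kappa-1)\Delta,\tag{9}$$
$$\Big\|\frac{p_1}{\alpha_1}+\frac{p_2}{\alpha_2}-p^*\Big\|_1\le2\varepsilon\le2\bar\varepsilon\le2\kappa\varepsilon.\tag{10}$$

The proof is in the appendix. All three errors can be certified, because $\Delta\le\Delta_+$ and $\Delta_+$ is computable.

Inequality (8) controls the average error of the marginals whenever $\Delta$ is small compared with $n$. For comparison, the identity $\sum_k\mathrm{KL}(p^*\|p_k)/\alpha_k=\Delta$ gives the bound $\alpha_1\Delta$ for the VH marginals $\nu_i$. The constant in (8) is always smaller, and it tends to zero as $\kappa\to1$.

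The first inequality in (10) comes from the mixture argument of Liu, Fisher and Ihler (2015). Theorem 1 adds a computable certificate that is still linear in $\varepsilon$.

## 4 A Convex Variational Problem

For univariate sites, put $c_i=1/\alpha_1+sD_i/W_i$. Substituting the definitions gives
$$B(s)=\frac{\gamma_2(\mu)}{\Psi(\mu)}\,|2\pi K|^{1/2}\prod_i\Big(\frac{W_i}{2\pi}\Big)^{c_i/2}\Big\|f_i\Psi_i\,e^{-sD_i(t_i-\mu_i)^2/2}\Big\|_{1/c_i}.\tag{11}$$
These $n$ norms are the univariate integrals of the VH method, with different arguments. The matrix $W$ comes from the geometrically convergent iteration of Lemma 1.

The new bound can itself be optimized. For $c\in(0,1)^n$ and $A-\tau_1\succ0$, solve (4) with $\theta_i=c_i$ and set
$$\mathcal C(c,\tau)=\int\frac{\gamma_2}{\Psi}\prod_i\varphi_i^{c_i},\qquad \mathcal B(c,\tau)=\mathcal C(c,\tau)\prod_i\|f_i\Psi_i\|_{1/c_i}.$$

**Proposition 2.** *For univariate sites, $\mathcal B\ge I^*$ and $\log\mathcal B$ is jointly convex in $(c,\tau)$. The single number $\inf\mathcal B$ satisfies (7), in place of $B(1)$, for every choice of VH parameters and the corresponding $\kappa$.*

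*Proof.* We have $\gamma_2/\Psi=\mathcal C\,q/\prod_i\varphi_i^{c_i}$, and $K^{-1}\succeq\operatorname{diag}(c)$ in the coordinates $z$. The Brascamp–Lieb inequality (13) gives
$$I^*=\mathcal C\,\mathbb E_q\prod_i\big(f_i\Psi_i/\varphi_i^{c_i}\big)\le\mathcal B.$$
For a nondegenerate Gaussian $r$ with marginals $r_i$,
$$\mathbb E_r\log\frac{\gamma_2}\Psi+\mathcal H(r)-\sum_ic_i\mathcal H(r_i)=\log\mathcal C-\mathrm{KL}(r\|q)+\sum_ic_i\mathrm{KL}(r_i\|\varphi_i).$$
By Lemma 3(a), this is at most $\log\mathcal C$, with equality at $r=q$. Thus $\log\mathcal C$ is a maximum of affine functions of $(c,\tau)$. Each $\log\|f_i\Psi_i\|_{1/c_i}$ is jointly convex by Hölder's inequality.

For $0<s<1$, formula (11) equals $\mathcal B$ at exponents $c(s)$ and pivot parameters $(\tau_1+sD,\tau_2+sD\mu)$. Indeed, these parameters are admissible by Lemma 1 and leave $\mu$, $K$ and $W$ unchanged. By Lemma 2, $F$ is finite and concave on $(0,\infty)$, hence continuous. Letting $s\uparrow1$ gives $\inf\mathcal B\le B(1)$. $\square$

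## 5 Application: Truncated Gaussian Integration

When $f_i=\mathbb I_{\{t_i\ge0\}}$, the norms in (11) reduce to the normal distribution function. We illustrate them on a problem whose VH optimum is known exactly.

Let $p_1$ be the product of two standard half-normal densities, each with mean $\sqrt{2/\pi}$ and variance $v=1-2/\pi$. Let $p_2$ be the Gaussian with the same means and variances and with correlation $\rho=\sqrt{1-(4v)^{-2}}$. Then $\mathcal H(p_1)=\mathcal H(p_2)$. Take the truncated Gaussian $\gamma_1\gamma_2\propto\sqrt{p_1p_2}$. By Lemma 5, its VH bound is globally minimized at $\alpha_1=2$ and $\Psi=e^{-|t|^2/4}$.

Here $W=4\,\mathrm{Id}$ and $\kappa=(1+\rho)/(1-\rho)\approx6.3$. Numerical evaluation of (11) and of the bivariate integral $I^*$ gives
$$\Delta_-\approx0.17,\qquad\Delta\approx0.22,\qquad\Delta_+\approx0.34.$$
For $n/2$ independent copies of this problem, the optimal VH bound exceeds $I^*$ by a factor of about $e^{0.11n}$. The bound $B(1)$ exceeds it by a factor of about $e^{0.03n}$.

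## 6 Comparison with All Polynomial-Time Bounds

Theorem 1 attains the case $\beta=\kappa$ of the following statement, using matrix operations and single-site integrals.

**Theorem 2.** *Fix $1\le\beta<\kappa$. There is a constant $d$ such that, on instances with all $d_i\le d$ and $D\preceq S\preceq\kappa D$, it is NP-hard to compute a number $U$ with*
$$1\le U/I^*\le(\bar I/I^*)^{1-1/\beta}.$$
*This holds even if the given exponents and pivot globally minimize the VH bound. If $\beta<1+(1-2/\pi)(\kappa-1)$, one can take $d=1$.*

In the hard instances the $f_i$ come from a fixed finite list of step functions and one Gaussian. The entries of $A$ can be computed to any requested precision in polynomial time. The proof is in the appendix.

For univariate sites, Theorem 2 excludes removing a fraction $2.76/\kappa$ of the gap. Letting $\kappa$ grow shows that no fixed fraction can be removed on all instances unless P = NP. A contraction theorem for (1) therefore needs a structural parameter such as $\kappa$.

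## 7 Generalization for many factors

Bouchard and Lakshminarayanan also give a bound with one exponent and one pivot per factor. For the factors $f_0=\gamma_2,f_1,\dots,f_n$ it reads
$$I^*\le\bar I=\prod_{k=0}^n\Big(\int(f_k/\Psi_k)^{\alpha_k}\prod_{l=0}^n\Psi_l\Big)^{1/\alpha_k},\qquad\sum_{k=0}^n\frac1{\alpha_k}=1,$$
with $\alpha_k\in(1,\infty)$.

**Theorem 3.** *Suppose that each $\Psi_k$ is the exponential of a quadratic polynomial in the whole vector $t$, and that $\bar I<\infty$. Then (2) and (3) hold with $\theta_i=1/\alpha_i$ and an explicit $S\succ0$. Consequently Theorem 1 holds for this bound too.*

*Proof.* Let $p_k$ be the $k$-th integrand, normalized to a probability density. Then $\gamma_1\gamma_2=\bar I\prod_kp_k^{1/\alpha_k}$, and $p_0$ is Gaussian. For $k\ge1$, we can write $p_k=\nu_k(t_k)\,q_k(t_{-k}\mid t_k)$, where $q_k$ is Gaussian with constant covariance and a mean that is affine in $t_k$.

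Set $G=p_0^{1/\alpha_0}\prod_{k\ge1}q_k^{1/\alpha_k}$. Each $\log q_k$ is a concave quadratic in $t$, so $S=-\nabla^2\log G\succ0$. This gives (2). Hölder's inequality for the densities $p_0,\tilde\nu_1q_1,\dots,\tilde\nu_nq_n$ gives (3). $\square$

## 8 Discussion

The gap of the Gaussian VH bound can be estimated within a factor $\kappa$ and reduced by a fraction $1/\kappa$, whatever the site factors are. For sites of bounded dimension, no polynomial-time method has a better worst-case guarantee unless P = NP.

The parameter $\kappa$ belongs to $A-\tau_1$ rather than to $A$, and it may be large at the VH optimum. Theorem 2 does not rule out stronger results for special factors, such as log-concave ones. For univariate sites we have not determined the exact optimal fraction. It lies between $1/\kappa$ and $1/(1+(1-2/\pi)(\kappa-1))$.

## References

- J. M. Aldaz (2008). A stability version of Hölder's inequality. *J. Math. Anal. Appl.* 343.
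- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.
- K. Ball (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376.
- F. Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.
- F. Barthe and P. Wolff (2014). Positivity improvement and Gaussian kernels. *C. R. Math.* 352.
- J. Bennett, A. Carbery, M. Christ and T. Tao (2008). The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17.
- V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani (2018). Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.
- Z. Botev (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. *J. R. Stat. Soc. B* 79.
- G. Bouchard and B. Lakshminarayanan (2015). Approximate inference with the variational Hölder bound. arXiv:1506.06100.
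- H. Brascamp and E. Lieb (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20.
- J. Briët, O. Regev and R. Saket (2015). Tight hardness of the non-commutative Grothendieck problem. *FOCS*.
- E. Carlen and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19.
- E. Carlen, R. Frank and E. Lieb (2014). Stability estimates for the lowest eigenvalue of a Schrödinger operator. *Geom. Funct. Anal.* 24.
- W.-K. Chen, N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- U. Feige (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM* 45.
- A. Garg, L. Gurvits, R. Oliveira and A. Wigderson (2018). Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geom. Funct. Anal.* 28.
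- L.-C. Hung (2026). A variance representation formula for Hölder's inequality. arXiv:2607.23255.
- G. Leng and Y. Lu (2026). An optimal stability theorem for Hölder's inequality. arXiv:2605.31179.
- Q. Liu, J. Fisher and A. Ihler (2015). Probabilistic variational bounds for graphical models. *NIPS*.
- Q. Liu and A. Ihler (2011). Bounding the partition function using Hölder's inequality. *ICML*.
- T. Minka (2005). Divergence measures and message passing. Microsoft Research technical report.
- R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

## Appendix

### Pre-requisites

Equation (4) is a scaling to geometric position, of the kind studied by Bennett et al. (2008) and Garg et al. (2018). In our setting it has a short direct solution.

**Lemma 1.** *Equation (4) has a block-diagonal solution with $D\preceq(\mathrm{Id}-\Theta)W\preceq\kappa D$. The iteration*
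$$W^{(0)}=(\mathrm{Id}-\Theta)^{-1}D,\qquad W^{(k+1)}=\operatorname{bd}\big((S+\Theta W^{(k)})^{-1}\big)^{-1}$$
*satisfies $W^{(k)}\preceq W\preceq(1+(\kappa-1)\omega^k)W^{(k)}$, where $\omega=\max_i\kappa\theta_i/(\kappa\theta_i+1-\theta_i)<1$.*

*Proof.* The map $M\mapsto\operatorname{bd}(M^{-1})^{-1}$ preserves the matrix order, is homogeneous of degree one, and fixes block-diagonal matrices. We have
$$S+\Theta W^{(0)}\succeq W^{(0)},\qquad S+\kappa\Theta W^{(0)}\preceq\kappa W^{(0)}.$$
So the iterates increase and stay below $\kappa W^{(0)}$. Their limit $W$ solves (4).

Since $S\succeq(\mathrm{Id}-\Theta)W^{(k)}/\kappa$, we have $\Theta W^{(k)}\preceq\omega(S+\Theta W^{(k)})$. Hence $W\preceq(1+u)W^{(k)}$ with $u\ge0$ implies $S+\Theta W\preceq(1+\omega u)(S+\Theta W^{(k)})$, and therefore $W\preceq(1+\omega u)W^{(k+1)}$. $\square$

In Lemmas 2–4 we use the coordinates $z$. There $q=\mathcal N(0,K)$, $K_{ii}=\mathrm{Id}$, and
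$$\operatorname{diag}(c_{ij}(1))\preceq K^{-1}\preceq\operatorname{diag}(c_{ij}(\kappa)).\tag{12}$$
For densities $r,r'$ on one site, write $r_{|j}$ for the conditional density of the $j$-th coordinate given the earlier ones. Put $\mathrm{KL}_j(r\|r')=\mathbb E_r\log(r_{|j}/r'_{|j})$. These terms are nonnegative and sum to $\mathrm{KL}(r\|r')$.

**Lemma 2.** *For $s>0$, we have $0<h_{i0}\le1$, and $r_i^s$ is a probability density. For every density $r\ll\nu_i$,*
$$\theta_i\mathrm{KL}(r\|\nu_i)+s\sum_j\delta_{ij}\mathrm{KL}_j(r\|\varphi_i)=-\log h_{i0}+\sum_jc_{ij}\mathrm{KL}_j(r\|r_i^s).$$
*In particular, the left side has minimum $-\log h_{i0}$, attained at $r_i^s$.*

*Proof.* Drop the index $i$. Since $c_j\ge\theta$, Jensen's inequality and downward induction give $h_j\le\mathbb E_\varphi[g\mid z_1,\dots,z_j]^\theta$. Thus every $h_j$ is finite almost everywhere, and $h_0\le1$.

If $h_{j-1}$ vanishes at a point, then $h_j$ vanishes for almost every value of the next coordinate. So all the $h_j$ are positive almost everywhere on $\{g>0\}$, and $h_0>0$. By (6), each factor of $r^s$ is a conditional density wherever $0<h_{j-1}<\infty$. Hence $r^s$ is a probability density, and $r^s\ll\nu$.

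On $\{g>0\}$, telescoping gives $\theta\log g=\log h_0+\sum_jc_j\log(r^s_{|j}/\phi)$. Therefore, $r$-almost everywhere,
$$\theta\log\frac r\nu+\sum_j(c_j-\theta)\log\frac{r_{|j}}\phi=-\log h_0+\sum_jc_j\log\frac{r_{|j}}{r^s_{|j}}.$$
Every logarithm has an $r$-integrable negative part, and all coefficients are positive. We may therefore integrate term by term. $\square$

We use the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998) in the following form; see Chen, Dafnis and Paouris (2015, Section 3.1). Let $\xi$ be a standard Gaussian vector. If $U_kU_k^T=\mathrm{Id}$, $a_k>0$ and $\sum_ka_kU_k^TU_k\preceq\mathrm{Id}$, then for measurable $u_k\ge0$,
$$\mathbb E\prod_ku_k(U_k\xi)^{a_k}\le\prod_k\big(\mathbb E\,u_k(U_k\xi)\big)^{a_k}.\tag{13}$$
Part (a) below is its entropy dual, in the sense of Carlen and Cordero-Erausquin (2009), applied to nested subspaces. Part (b) is an entropy form of the reverse inequality of Chen, Dafnis and Paouris, extended to exponents that vary within a site.

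**Lemma 3.** *Let $q=\mathcal N(0,K)$ with $K\succ0$ and $K_{ii}=\mathrm{Id}$, and let $C=\operatorname{diag}(c_{ij})\succ0$.*

*(a) Suppose that $C\preceq K^{-1}$ and that $c_{ij}$ is nonincreasing in $j$. Then every density $r$, with site marginals $r_i$, satisfies*
$$\mathrm{KL}(r\|q)\ge\sum_{i,j}c_{ij}\mathrm{KL}_j(r_i\|\varphi_i).$$

*(b) Suppose that $K^{-1}\preceq C$. Let $r_i$ be site densities with $\mathrm{KL}(r_i\|\varphi_i)<\infty$, and let $T_i$ be the Knothe–Rosenblatt map from $\varphi_i$ to $r_i$. Then the law $r$ of $X=(T_i(Z_i))_i$, where $Z\sim q$, satisfies*
$$\mathrm{KL}(r\|q)\le\sum_{i,j}c_{ij}\mathrm{KL}_j(r_i\|\varphi_i).$$

*Proof.* (a) Assume $\mathrm{KL}(r\|q)<\infty$. Let $E_{ij}$ select the first $j$ coordinates of site $i$. Put $U_{ij}=E_{ij}K^{1/2}$ and $a_{ij}=c_{ij}-c_{i,j+1}$, with $c_{i,d_i+1}=0$, and omit the terms with $a_{ij}=0$. Then
$$U_{ij}U_{ij}^T=\mathrm{Id},\qquad\sum a_{ij}U_{ij}^TU_{ij}=K^{1/2}CK^{1/2}\preceq\mathrm{Id}.$$
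Let $u_{ij}$ be the density of $E_{ij}z$ under $r$, relative to the standard Gaussian. By (13), $\mathbb E_q\prod u_{ij}^{a_{ij}}\le1$. The Gibbs variational inequality gives $\sum a_{ij}\mathbb E_r\log u_{ij}\le\mathrm{KL}(r\|q)$. Since $\mathbb E_r\log u_{ij}=\sum_{l\le j}\mathrm{KL}_l(r_i\|\varphi_i)$, this is the claim.

(b) Put $Y=X-Z$. Talagrand (1996) proved that the increasing map $T$ from $\phi$ to a univariate density $u$ satisfies $\mathbb E_\phi(T(z)-z)^2\le2\,\mathrm{KL}(u\|\phi)$. Applying this conditionally on the earlier coordinates of $Z_i$ gives
$$\mathbb EY_{ij}^2\le2\,\mathrm{KL}_j(r_i\|\varphi_i).\tag{14}$$
By data processing, $\mathrm{KL}(r\|\prod r_i)\le\mathrm{KL}(q\|\prod\varphi_i)=-\frac12\log|K|$. With $Q=K^{-1}-\mathrm{Id}$, we also have $\log(\prod\varphi_i/q)=\frac12\log|K|+\frac12z^TQz$. Therefore
$$\mathrm{KL}(r\|q)\le\sum_i\mathrm{KL}(r_i\|\varphi_i)+\tfrac12\mathbb E\,X^TQX.$$

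The cross-covariance of $(QZ)_i$ and $Z_i$ is $(QK)_{ii}=\mathrm{Id}-K_{ii}=0$, so these two Gaussian vectors are independent. As $Y_i$ is a function of $Z_i$, it follows that $\mathbb E\,Y^TQZ=\mathbb E\,Z^TQZ=0$. Hence
$$\mathbb E\,X^TQX=\mathbb E\,Y^TQY\le\sum_{i,j}(c_{ij}-1)\,\mathbb EY_{ij}^2.$$
Since $K$ has unit diagonal, the diagonal entries of $K^{-1}$ are at least one, so $c_{ij}\ge1$. Now apply (14). $\square$

**Lemma 4.** *The quantity $\Gamma=-\log\mathbb E_q\prod_ig_i^{\theta_i}$ satisfies*
$$F(1)+\sum_i\Big(\theta_i+\frac{1-\theta_i}\kappa\Big)\mathrm{KL}(p_i^*\|r_i^1)\ \le\ \Gamma\ \le\ F(\kappa)-\mathrm{KL}(\hat p\|p^*).$$

*Proof.* The number $\Gamma=\Delta-\Delta_0$ is finite, and $p^*=e^\Gamma q\prod_ig_i^{\theta_i}$. If $\mathrm{KL}(r\|q)$ and all $\mathrm{KL}(r_i\|\nu_i)$ are finite, then each $\log g_i$ is $r$-integrable and
$$\Gamma+\mathrm{KL}(r\|p^*)=\mathrm{KL}(r\|q)+\sum_i\theta_i\big[\mathrm{KL}(r_i\|\nu_i)-\mathrm{KL}(r_i\|\varphi_i)\big].\tag{15}$$

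First take $r=\hat p$. By Lemma 2, its marginals $r_i^\kappa$ have finite divergence from $\nu_i$ and from $\varphi_i$. By (12) and Lemma 3(b), identity (15) applies, and its right side is at most
$$\sum_i\Big[\theta_i\mathrm{KL}(r_i^\kappa\|\nu_i)+\kappa\sum_j\delta_{ij}\mathrm{KL}_j(r_i^\kappa\|\varphi_i)\Big]=F(\kappa).$$

Next let $r$ be $p^*$ conditioned on $\{\max_i|\log g_i|\le M\}$, for large $M$. Again (15) applies. By (12), Lemma 3(a) and Lemma 2, its right side is at least
$$F(1)+\sum_{i,j}c_{ij}(1)\,\mathrm{KL}_j(r_i\|r_i^1).$$
Lemma 1 gives $c_{ij}(1)\ge\theta_i+(1-\theta_i)/\kappa$. As $M\to\infty$, we have $\mathrm{KL}(r\|p^*)\to0$ and $r_i\to p_i^*$ in $L_1$. Lower semicontinuity of relative entropy completes the proof. $\square$

**Lemma 5.** *Suppose that $p_1$ and $p_2$ have the same mean and covariance on each site, and that $\mathcal H(p_1)=\mathcal H(p_2)$. Then $(\alpha_1,\tau)$ globally minimizes the VH bound.*

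*Proof.* For any parameters $(\alpha',\Psi')$, the Gibbs variational inequality bounds the logarithm of the VH bound from below by
$$\mathbb E_{p_1}\log(\gamma_1\Psi')+\mathbb E_{p_2}\log(\gamma_2/\Psi')+\frac{\mathcal H(p_1)}{\alpha_1'}+\frac{\mathcal H(p_2)}{\alpha_2'}.$$
By the hypotheses, this expression does not depend on $(\alpha',\Psi')$. Equality holds at $(\alpha,\Psi)$. $\square$

### Proof of Proposition 1

We have $\Gamma-F(1)=\Delta-\Delta_-\le(1-1/\kappa)\Delta$, so the left inequality of Lemma 4 gives (8). The right inequality gives
$$\mathrm{KL}(\hat p\|p^*)\le\Delta_+-\Delta\le\Delta_+-\Delta_-\le(\kappa-1)\Delta_-,$$
and hence (9).

By the weighted arithmetic–geometric mean inequality,
$$\frac{p_1}{\alpha_1}+\frac{p_2}{\alpha_2}\ge p_1^{1/\alpha_1}p_2^{1/\alpha_2}=(1-\varepsilon)p^*.$$
This bounds the $L_1$ distance in (10) by $2\varepsilon$. Finally, $\Delta\le\Delta_+\le\kappa\Delta$ gives $\varepsilon\le\bar\varepsilon\le1-(1-\varepsilon)^\kappa\le\kappa\varepsilon$. $\square$

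### Proof of Theorem 2

We start from a hard quadratic problem.

**Lemma 6.** *Let $1<\beta'<\kappa$. There are $d$, $\sigma>0$, and a finite collection of finite nonempty symmetric sets of unit vectors in $\mathbb R^d$, for which the following problem is NP-hard.*

*The input consists of sets $\mathcal X_1,\dots,\mathcal X_m$ from the collection and a rational matrix $P$ with*
$$\tfrac12\mathrm{Id}\preceq P\preceq\kappa\,\mathrm{Id},\qquad\lambda_{\max}(P)\le\kappa\lambda_{\min}(P),\qquad(P^{-1})_{ii}=\sigma^2\mathrm{Id}.$$
*The task is to decide whether the minimum of $x^TPx$ over $x\in\prod_i\mathcal X_i$ is at most $m$ (YES) or at least $\beta'm$ (NO).*

*If $\beta'<1+(1-2/\pi)(\kappa-1)$, one can take $d=1$.*

*Proof.* We first show that, given a rational orthogonal projection $\Pi$, it is NP-hard to distinguish between
$$\Pi x=x\ \text{ for some }x\in\textstyle\prod\mathcal X_i\qquad\text{and}\qquad|\Pi x|^2\le\eta m\ \text{ for all }x\in\prod\mathcal X_i.\tag{16}$$

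*Univariate sites, any $\eta>2/\pi$.* Take $\mathcal X_i=\{\pm1\}$. Bhattiprolu et al. (2018, Theorem 3.1 and equation (6)), building on Briët, Regev and Saket (2015), reduce 3-SAT to a rational orthogonal projection $\Pi$. In the satisfiable case $\Pi$ fixes a sign vector. Otherwise $\|\Pi\|_{L_2\to L_1}\le\sqrt\eta$, for the norms of the uniform probability measure on the coordinates. By duality, $\|\Pi\|_{L_\infty\to L_2}\le\sqrt\eta$. This is (16).

*Bounded $d$, any $\eta>0$.* We use Label Cover. An instance is a bipartite graph with $m$ left vertices, left degrees $a$ and right degrees $a'$. Each edge $e$ carries a map $\psi_e$ from left labels to right labels, and is satisfied if $\psi_e$ sends the label of its left end to that of its right end. For suitable constant degrees and alphabets, it is NP-hard to decide whether all edges can be satisfied or at most a fraction $\eta$ can (Arora et al., 1998; Feige, 1998; Raz, 1998).

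Index the coordinates by pairs (edge, right label), and group them into sites by the left endpoint. Encode a label $\ell$ at the left vertex $i$ by the unit vector with entries $a^{-1/2}$ at the positions $(e,\psi_e(\ell))$, $e\ni i$. Let $\mathcal X_i$ consist of these vectors and their negatives. Let $\Pi$ average over edges with a common right endpoint.

A labeling that satisfies all edges is encoded by a fixed point of $\Pi$. For any left labeling, let $\zeta_v$ be the empirical distribution of the labels that it induces at the right vertex $v$. Then
$$|\Pi x|^2=\frac{a'}a\sum_v|\zeta_v|^2\le\frac1a\sum_va'\max\zeta_v.$$
The last sum counts the edges satisfied by the best right labeling, so it is at most $\eta am$ in the NO case. Signs cannot increase $|\Pi x|$, because $\Pi$ has nonnegative entries. This gives (16).

*From $\Pi$ to $P$.* Make $k$ copies of every site and replace $\Pi$ by $\Pi\otimes\mathbf 1\mathbf 1^T/k$. By convexity of the squared norm, (16) persists, with $m$ now the new number of sites. In addition, $\operatorname{bd}(\Pi)\preceq\mathrm{Id}/k$. For rational $\lambda\in(1,\kappa)$, put
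$$\Sigma_0=\lambda^{-1}\mathrm{Id}+(1-\lambda^{-1})\Pi,\qquad P^{-1}=\Sigma_0+k^{-1}\mathrm{Id}-(1-\lambda^{-1})\operatorname{bd}(\Pi).$$
The diagonal blocks of $P^{-1}$ equal $(\lambda^{-1}+k^{-1})\mathrm{Id}$. The spectrum of $P$ lies in $[(1+1/k)^{-1},\lambda]$, and $\Sigma_0\preceq P^{-1}\preceq(1+\lambda/k)\Sigma_0$.

Since $x^T\Sigma_0^{-1}x=\lambda m-(\lambda-1)|\Pi x|^2$, the minimum of $x^TPx$ is at most $m$ in the YES case. In the NO case it is at least
$$\frac{\lambda-(\lambda-1)\eta}{1+\lambda/k}\,m.$$
Take $\lambda$ close to $\kappa$, take $\eta$ close to $0$ or to $2/\pi$, and then take $k$ large. $\square$

To prove Theorem 2, apply Lemma 6 with some $\beta'>\beta$. Let $L$ be a large constant and put $w=e^{-\kappa L^3}$. The constants in $O(\cdot)$ below depend only on $\kappa$ and the fixed data of Lemma 6.

**Site densities.** The density $\nu_i$ spreads mass $L^{-3}$ uniformly over the unit cube centered at $Lx$, for each $x\in\mathcal X_i$. It spreads the remaining mass uniformly over $2d$ *narrow* cubes of side $w$. Their centers are the columns of $\pm\sqrt d\,M_i^{1/2}$, where $M_i$ solves
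$$\big(1-|\mathcal X_i|L^{-3}\big)\Big(M_i+\frac{w^2}{12}\mathrm{Id}\Big)+L^{-3}\sum_{x\in\mathcal X_i}\Big(L^2xx^T+\frac1{12}\mathrm{Id}\Big)=\sigma^2\mathrm{Id}.$$
As $L\to\infty$, we have $M_i\to\sigma^2\mathrm{Id}$ and $\mathcal H(\nu_i)\to-\infty$. For large $L$, the cubes are disjoint and the narrow ones lie within distance $L$ of the origin. By construction $\nu_i$ has mean zero and covariance $\sigma^2\mathrm{Id}$. Moreover,
$$0<R:=\mathcal H\big(\mathcal N(0,P^{-1})\big)-\sum_i\mathcal H(\nu_i)\le C_Lm$$
for an integer $C_L\ge2$ that does not depend on the instance. Set $\theta=1/C_L$ and
$$\Delta'=-\log\int\prod_{i\le m}\nu_i^\theta\ \mathcal N(0,P^{-1})^{1-\theta}.$$
The logarithm of the Gaussian normalizing constant is $O(m)$.

**The YES case.** Let $x^TPx\le m$. On the unit cube centered at $Lx$, we have $\prod\nu_i^\theta\ge L^{-3m}$ and $t^TPt\le L^2m+O(Lm)$. Thus
$$\Delta'\le\tfrac{1-\theta}2L^2m+O(Lm).\tag{17}$$

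**The NO case.** The support of $\prod\nu_i$ is a union of $e^{O(m)}$ products of cubes. Fix one of them, and let $J$ be the set of sites where its cube is narrow. Choose $x\in\prod\mathcal X_i$ so that $Lx_i$ is the center of the $i$-th cube for every $i\notin J$. On this product of cubes, $|t-Lx|\le\sqrt{dm}+2L\sqrt{|J|}$. By convexity and the inequality $2L^2\sqrt{m|J|}\le Lm+L^3|J|$,
$$t^TPt\ge L^2x^TPx-2\kappa L\sqrt m\,|t-Lx|\ge\beta'L^2m-O(Lm)-2\kappa L^3|J|.$$
The last term contributes a factor $w^{-(1-\theta)|J|}$ to the integrand. By Hölder's inequality, the integral of $\prod\nu_i^\theta$ over the product of cubes is at most $w^{(1-\theta)d|J|}$, which offsets that factor. Summing over all products of cubes gives
$$\Delta'\ge\tfrac{1-\theta}2\beta'L^2m-O(Lm).\tag{18}$$

**Making the VH parameters optimal.** Let $\iota(\rho)=-\frac12\log(1-\rho^2)$ and $\rho_0=(\kappa-1)/(\kappa+1)$. Take $N$ to be a constant integer multiple of $m$ with $N\iota(\rho_0)\ge C_Lm$. Define $\rho\in(0,\rho_0]$ by $N\iota(\rho)=R$.

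Append $2N$ univariate sites with $\nu_i=\phi$, and put $p_1=\prod_i\nu_i$. Let $p_2$ be the product of $\mathcal N(0,P^{-1})$ and $N$ centered Gaussian pairs with unit variances and correlation $\rho$. Define the instance by
$$f_i=\nu_i^\theta,\qquad\gamma_2\propto p_2^{1-\theta},\qquad\alpha_1=1/\theta,\qquad\Psi=1.$$
Its VH densities are $p_1$ and $p_2$. They have the same site means and covariances, and the choice of $\rho$ makes their entropies equal. By Lemma 5, the parameters are a global minimizer.

The matrix $S$ is a direct sum of two matrices, each with condition number at most $\kappa$, so a suitable $D$ exists. The value $\log\bar I$ is an explicit log-determinant. By Jensen's inequality, each appended pair adds between $0$ and $\theta\iota(\rho)$ to the gap. Therefore
$$\Delta'\le\Delta\le\Delta'+\theta R\le\Delta'+m.$$

**Conclusion.** A number $U$ as in Theorem 2 satisfies $\Delta/\beta\le\log(\bar I/U)\le\Delta$. By (17) and (18), the quantity
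$$\frac{2\log(\bar I/U)}{(1-\theta)L^2m}$$
is at most $1+O(1/L)$ in the YES case and at least $\beta'/\beta-O(1/L)$ in the NO case. For large $L$ these ranges are disjoint, so $U$ decides the problem of Lemma 6. $\square$
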